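# Dominating logarithmic structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let independent Poisson variables $Z_i$ with means $\theta_i/i$ be conditioned on $\sum_{i\le n} iZ_i=n$. We ask how many components must be deleted from the conditioned process so that it fits, with probability one, inside the unconditioned process. If $\theta_i\to\theta>0$ and $n$ is large, two deletions always suffice, and one suffices for every such sequence if and only if $\theta>1/2$. For bounded weights that satisfy a doubling condition, a bounded number suffices for all $n$, and the conditioned process can be generated exactly in expected time $O(\log n)$ with real arithmetic.

## 1. Introduction

Given weights $\theta_1,\theta_2,\ldots\ge0$, let $Z=(Z_1,\dots,Z_n)$ have independent Poisson coordinates with means $\lambda_i=\theta_i/i$, and put

$$T=Z_1+2Z_2+\cdots+nZ_n .$$

The *component spectrum* $C=(C_1,\dots,C_n)$ is distributed as $Z$ given $T=n$. It counts the components of each size in a random assembly, such as a permutation with cycle weights, a mapping, a 2-regular graph or a forest. See Arratia and Tavaré (1994) and Arratia et al. (2003).

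The structure is *logarithmic* when $\theta_i\to\theta\in(0,\infty)$. In that case $T/n$ converges in law to the perpetuity $W_1+W_1W_2+\cdots$ of Vervaat (1979), whose factors are independent copies of $V^{1/\theta}$ with $V$ uniform on $[0,1]$. For $\theta=1$ this is the Dickman distribution.

Devroye and Fawzi (2010) sample the Dickman distribution quickly by placing it under a Poisson variable that lies very close to it. We ask whether the structures behind that distribution can be dominated as tightly. Say that *$K$ deletions suffice* if $C$ and $Z$ can be coupled so that

$$\sum_{i\le n}(C_i-Z_i)^+\le K\quad\text{with probability one.}\tag{1}$$

There is no exceptional event in (1). It therefore transfers bounds on increasing events from $Z$ to $C$ with no constant factor and no error term, however rare the event. For instance, for every set $S$ of sizes and every $m$,

$$\mathbb P\Big\{\sum_{i\in S}C_i\ge m+K\Big\}\le \mathbb P\Big\{\operatorname{Poisson}\Big(\sum_{i\in S}\lambda_i\Big)\ge m\Big\}.$$

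For constant weights, the Feller coupling gives (1) with $K=1$ (Arratia et al., 1992). For general weights the available theory is one of approximation (Arratia et al., 2003; Barbour and Nietlispach, 2011). Squillace (2019) obtains $K=1$ after replacing $\lambda_i$ by $x^i\lambda_i$, with $x$ above a threshold that depends on $n$. Arratia (2002) constructed a coupling for the prime factors of a uniform integer that has one deletion outside an event of small probability, and he conjectured that this event can be removed. Haddad and Koukoulopoulos (2024) sharpened his construction.

In this paper, we find the number of deletions that the logarithmic class requires. **For every sequence $\theta_i\to\theta>0$ and all large $n$, two deletions suffice. If $\theta>1/2$, one suffices. For every $\theta\le1/2$ there is a sequence for which one does not** (Theorem 1). No rate of convergence is assumed.

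For bounded weights that satisfy a doubling condition but need not converge, we obtain a bounded $K$ for all $n$, together with an exact generator (Theorem 2). The method also reaches the integers. Under a divisor-bounded multiplicative weight with a regular positive mean on the primes, deleting two prime powers suffices once the range is large (Theorem 3).

## 2. The coupling

**Preliminaries.** A configuration is a vector $z\in\{0,1,\dots\}^n$, viewed as a multiset of component sizes. Write $|z|=\sum z_i$ and $T(z)=\sum iz_i$, and let $e_s$ be a single component of size $s$. Let $\pi$ and $\mu$ be the laws of $Z$ and $C$.

A set $U$ of configurations is *increasing* if it is closed under adding components. Let $U_K$ be the set of $z$ that lie in $U$ after every deletion of at most $K$ components. Let $\partial U$ be the set of $z\notin U$ with $z+e_s\in U$ for some $s$. Each $U_K$ is increasing, $(U_j)_K=U_{j+K}$, and $\partial U_K\subset U_{K-1}\setminus U_K$. By the theorem of Strassen (1965), $K$ deletions suffice as soon as

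$$\mu(U_K)\le\pi(U)\quad\text{for every increasing }U.\tag{2}$$

For an increasing $U$, put

$$u=\mathbb 1_U,\qquad v=u-\pi(U),\qquad \Delta_su(z)=u(z+e_s)-u(z).$$

The inequality of Harris (1960) gives $\int v\,d\rho\le0$ for every finite measure $\rho$ whose density with respect to $\pi$ is decreasing.

We will bound integrals of $v$ by moving mass. Adding components cannot lower the integral. Deleting components lowers it by $\sum_{z,s}F(z,s)\Delta_su(z)$, where the *flux* $F(z,s)$ is the mass sent from $z+e_s$ to $z$. We call this sum the *cost*. Fluxes are computed from the identity

$$(z_s+1)\,\pi(z+e_s)=\lambda_s\,\pi(z).$$

A *size-biased deletion* removes one component, chosen with probability proportional to its size. Apply it to a measure $r(T)\pi$ with $r(0)=0$. The result is a measure $r'(T)\pi$, and

$$F(z,s)=\pi(z)\,\theta_s\frac{r(T(z)+s)}{T(z)+s},\qquad r'(t)=\sum_{t'>t}\frac{r(t')}{t'}\,\theta_{t'-t}.\tag{3}$$

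The letters $a$ and $A$ denote small and large positive constants that may change from line to line. They never depend on $n$ or $U$. If $\theta_i\le B$ for all $i$, then

$$\mathbb P\{T\le n/8\}\ge a.\tag{4}$$

Indeed, the components of size at most $n/(16B)$ have expected total at most $n/16$, and the expected number of larger components is bounded.

**Defining the scales.** Until the end of the proof of Theorem 1, assume $\theta_i\to\theta>0$ and let $B=\max(1,\sup_i\theta_i)$. Take a large integer $k$ and set

$$b=k^4e^{2k},\qquad q=2b^{-\theta},\qquad L=\lceil 2k+2\theta\log b+2\rceil .$$

We require $k\ge24$, $q\le1/4$ and $b\ge8L$. Lemma 3 adds one more requirement on $k$, which involves only $\theta$.

Next fix a large constant $x_*$. It is chosen so that the weights beyond $x_*$ are as close to $\theta$, and sums as close to integrals, as we need for this $k$. Put $x_j=nb^{-j}$, and let $\ell$ be the last index with $x_\ell\ge x_*$.

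For $0\le j<\ell$, *block $j$* consists of the components with sizes in $(x_{j+1},x_j]$. Their expected number $\Lambda_j$ is close to $\theta\log b$. Let $\gamma_j$ be the law of block $j$ conditioned on having at most $L$ components. This event has probability at least $1/2$.

Let $T_j$ be the total of the components of size at most $x_j$, and let $\pi_j$ be the Poisson law of those components. Define

$$\sigma_j=\pi_j\otimes\gamma_{j-1}\otimes\cdots\otimes\gamma_0,$$

$$I_j=\sum_{s\le x_j}\frac{\theta_s}{x_j}\int_{\{T_j\le2Lx_j\}}\Delta_su\,d\sigma_j,\qquad I=\sum_{j=0}^{\ell}q^jI_j .$$

Thus $I_j$ measures the boundary of $U$ at scale $x_j$. We have $\sigma_0=\pi$ and $\sigma_j\le2^j\pi$. Also,

$$T_{j+1}\le(2L+1)x_{j+1}\text{ and at most }L\text{ components in block }j\ \Longrightarrow\ T_j\le2Lx_j.\tag{5}$$

It follows that

$$I_j\le(2b)^jI_0,\qquad I\le\sum_j(2q)^jB\,\pi(\partial U)\le2B\,\pi(\partial U).\tag{6}$$

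**Removing the oscillation.** The first lemma says that a bounded function of $T$, however irregular, can correlate with $U$ only through the boundary of $U$.

**Lemma 1.** *For every $r:\{0,\dots,n\}\to[0,1]$, extended by zero, $\int r(T)\,v\,d\pi\le AI$.*

*Proof.* Let $\Gamma_j$ be the supremum of $\int r(T_j)\,v\,d\sigma_j$ over all $r$ with values in $[0,1]$ that vanish above $x_j$. It is enough to prove

$$\Gamma_j\le AI_j+q\,\Gamma_{j+1}\quad(j<\ell),\qquad \Gamma_\ell\le AI_\ell .$$

Let $j<\ell$ and start from $r(T_j)\sigma_j$. As long as $T_j>x_{j+1}$, make a size-biased deletion among the components of size at most $x_j$. By (3), the total density $X(t)$ that passes through a level $t\in(x_{j+1},x_j]$ satisfies

$$X(t)=r(t)+\sum_{t<t'\le x_j}\frac{X(t')}{t'}\,\theta_{t'-t}.$$

Downward induction gives $X(t)\le\prod_{t<t'\le x_j}(1+B/t')\le e^{Bb}$. Hence the flux is at most $A\sigma_j(z)\theta_s/x_j$, and the cost is at most $AI_j$.

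The final density with respect to $\sigma_j$ is supported on $T_j=t\le x_{j+1}$, where it equals

$$r(t)+\sum_{x_{j+1}<t'\le x_j}\frac{X(t')}{t'}\,\theta_{t'-t}.$$

Replacing $\theta_{t'-t}$ by $\theta$ makes the sum independent of $t$. This changes it by at most $be^{Bb}x_j^{-1}\sum_{i\le x_j}|\theta_i-\theta|$, which is at most $1/4$ when $x_*$ is large. So on its support the final density is $c+r'(t)$, with a constant $c\ge0$ and $0\le r'\le3/2$.

Block $j$ is now empty. Fill it with an independent sample from $\gamma_j$. This produces the measure

$$e^{-\Lambda_j}\big(c+r'(T_{j+1})\big)\mathbb 1_{\{T_{j+1}\le x_{j+1}\}}\,\sigma_{j+1}.$$

The part containing $c$ has a decreasing density with respect to $\pi$, so it contributes at most $0$. The other part contributes at most $\tfrac32e^{-\Lambda_j}\Gamma_{j+1}\le q\Gamma_{j+1}$.

For $j=\ell$, continue the deletions until $T_\ell=0$. Since $x_\ell<bx_*$ is bounded, the cost is at most $AI_\ell$. The final measure has a decreasing density. □

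Let $J$ be obtained from $C$ by one size-biased deletion. By (3), its law is $\nu=w(T)\pi$, where

$$w(t)=\frac{\theta_{n-t}}{n\,\mathbb P\{T=n\}}\,\mathbb 1_{\{t<n\}}.$$

Since $\mathbb E\,w(T)=1$, (4) shows that $a\le n\,\mathbb P\{T=n\}\le A$ for large $n$. Since $C\in U_1$ implies $J\in U$,

$$\mu(U_1)=\nu(U)-G,\qquad\text{where }G=\mathbb P\{J\in U,\ C\notin U_1\}.\tag{7}$$

*Remark.* If the weights are nondecreasing, then $w$ is decreasing, and Harris's inequality gives one deletion for every $n$. The difficulty lies in weights that oscillate or decrease.

**Lemma 2.** *There is $a>0$ such that, for every $\varepsilon>0$, all $n\ge n_0(\varepsilon)$ and all increasing $U$,*

$$\nu(U)\le\pi(U)-aI_0+\varepsilon I.$$

*Proof.* It suffices to obtain $A\varepsilon I$ in place of $\varepsilon I$, with $a$ and $A$ independent of $\varepsilon<1/2$. Choose $i_0$ so that $|\theta_i-\theta|\le\varepsilon\theta$ for $i>i_0$. Write $w=w_0+w_1+w_2$, where

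$$w_0(t)=\frac{(1-\varepsilon)\theta}{n\,\mathbb P\{T=n\}}\mathbb 1_{\{t<n-i_0\}},\qquad w_2(t)=w(t)\mathbb 1_{\{t\ge n-i_0\}}.$$

We bound the three contributions to $\nu(U)-\pi(U)=\int w(T)v\,d\pi$. Since $0\le w_1\le A\varepsilon$, Lemma 1 bounds that of $w_1$ by $A\varepsilon I$.

*The contribution of $w_0$.* Let $Z^{(p)}$ keep each component of $Z$ with probability $p$, and add an independent Poisson configuration with means $(1-p)\lambda_i$. For bounded $f$, the covariance identity of Last and Penrose (2018, Chapter 20) states that

$$\operatorname{Cov}(u(Z),f(Z))=\sum_s\lambda_s\int_0^1\mathbb E\big\{\Delta_su(Z)\,\Delta_sf(Z^{(p)})\big\}\,dp .$$

Take $f=\mathbb 1_{\{T<n-i_0\}}$, so that $-\Delta_sf$ is the indicator of $n-i_0-s\le T<n-i_0$.

Condition on $Z$ with $T(Z)\le2Ln$, and let $p\le1/(32L)$. With probability at least $a$, the kept components and the new components of size at most $n/4$ have total at most $n/4$. Given them, $\Delta_sf=-1$ if there is exactly one further component and its size lies in a certain set of at least $s/5$ integers in $(n/4,n]$. This has probability at least $as/n$. So $w_0$ contributes at most $-aI_0$.

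*The contribution of $w_2$.* Choose $\delta>0$ with $(\theta/2)\log(1/\delta)\ge1/\varepsilon$. Starting from a configuration $z$ under $w_2(T)\pi$, make three moves.

First, add a component of size $m\in(\delta n,n]$. Choose it with probability proportional to $\lambda_m$ among the sizes that differ by more than $i_0$ from every size present in $z$. Only boundedly many sizes are excluded, so the normalizing sum is at least $1/\varepsilon$ for large $n$. The resulting configuration determines $m$, because two candidates would differ by less than $i_0$. Its density is therefore at most $A\varepsilon$, and its total is at most $2n$.

Second, make a size-biased deletion among the original components of $z$. The flux into a configuration $y$ is at most $A\varepsilon\,\pi(y)\theta_s/n$, so the cost is at most $A\varepsilon I_0$.

Third, remove the added component. By (3), the final density is a function of $T$ that is $O(1/n)$, with a constant depending on $\varepsilon$. This move therefore costs $O(1/n)I_0$, and by Lemma 1 the final measure contributes $O(1/n)I$. For large $n$, the three moves give at most $A\varepsilon I$ in all. □

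**Saving the second deletion.** Lemma 2 gains the boundary at the top scale and loses a small multiple of the boundary at every scale. We now pay for that loss with the term $G$ in (7).

If a small component is deleted from $C$, what remains has total very close to $n$, so its law is far from $\pi$. We spread this law out by hiding the remaining components among equally many new ones. The number of ways to hide them is large enough precisely when $2\theta>1$.

**Lemma 3.** *If $\theta>1/2$ and $k$ is large enough, then $I\le A(I_0+G)$ for all large $n$.*

*Proof.* *Step 1: a random pair in one block.* Fix a block $i$ and put $x'=e^{-2k}x_i=k^4x_{i+1}$. Draw independent sizes $\xi_1,\dots,\xi_{2k}$ from $(x',x_i]$ with probabilities $\lambda_s/\Lambda'$. The normalizing sum $\Lambda'$ is close to $2k\theta$. For large $x_*$,

$$\mathbb P\{\xi_1=s\}\le\frac1{ks},\qquad 2k\,\mathbb P\{\xi_1\le e^tx'\}\le t+1\quad(1\le t\le2k).$$

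Call the draw *isolated* if, for every $k$-element set of indices other than $\{1,\dots,k\}$, the corresponding sum differs from $\xi_1+\cdots+\xi_k$ by more than $\omega=3kx_{i+1}$.

If the draw is not isolated, some nonempty set of indices has a signed sum in $[-\omega,\omega]$, where the sign is $+$ for indices up to $k$ and $-$ for the others. We take a union bound over the index of the largest member, its range $(e^{t-1}x',e^tx']$, and the set of remaining members. The expected number of index sets whose sizes are all at most $e^tx'$ is at most

$$(1+\mathbb P\{\xi_1\le e^tx'\})^{2k}\le e^{t+1}.$$

Given the remaining members, the largest has at most $3\omega$ possible values. Hence the draw fails to be isolated with probability at most

$$2k\sum_{t=1}^{2k}e^{t+1}\frac{3\omega}{ke^{t-1}x'}=\frac{36e^2}{k^2}\le\frac12 .$$

Condition on isolation. Let $R_i$ consist of the first $k$ sizes and $R_i'$ of the last $k$. Isolation prevents them from sharing a size. With respect to the Poisson law of block $i$, the densities of $R_i$ and of $R_i+R_i'$ are at most

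$$D_1=\frac{2e^{\Lambda_i}k!}{(\Lambda')^{k}},\qquad D_2=\frac{2e^{\Lambda_i}(2k)!}{(\Lambda')^{2k}},$$

respectively. The probability of a given ordered pair $(R_i,R_i')$ is at most $D_3$ times the Poisson probability of its sum, where

$$D_3=\frac{2e^{\Lambda_i}(k!)^2}{(\Lambda')^{2k}}.$$

By Stirling's formula, $D_1$, $D_2$ and $bD_3$ are at most $O(k^5)\,b^\theta$ times

$$(2e\theta)^{-k},\qquad(e\theta)^{-2k},\qquad(2\theta)^{-2k},$$

respectively. The implied constant is absolute once $x_*$ is large. Since $2\theta>1$, we can choose $k$ so that

$$D_1,\ D_2,\ bD_3\ \le\ D:=b^\theta/8=1/(4q).\tag{8}$$

*Step 2: splitting $I_j$.* Fix an integer $g\ge1$, to be chosen last. Constants that depend on $g$ are written $A_g$. Let $g<j\le\ell$ and $h=j-g$.

Take $y$ from $\pi_j\otimes\gamma_{j-1}\otimes\cdots\otimes\gamma_h$, restricted to $T_j(y)\le2Lx_j$, and give each $s\le x_j$ the weight $\theta_s/x_j$. Under the resulting finite measure, the densities of $y$ and of $y+e_s$ with respect to $\pi_h$ are at most $B2^g$ and $(2L+1)2^g$, respectively.

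Independently, take $Y$ from $\gamma_{h-1}\otimes\cdots\otimes\gamma_0$, and take pairs $(R_i,R_i')$ for $1\le i<h$ as in Step 1. Set $R_0=R_0'=0$, $R=\sum R_i$ and $R'=\sum R_i'$. Let

$$m=n-T(y+e_s+R).$$

By (5), $T(y+e_s+R)\le2Lx_1\le n/4$. Write $\langle\cdot\rangle$ for integration over all these variables. Since $u$ is increasing,

$$I_j=\langle u(y+e_s+Y)-u(y+Y)\rangle\le S_1+S_2+S_3+S_4,$$

where

$$\begin{aligned}
S_1&=\langle u(y+e_s+Y)-u(y+e_s+R)\rangle,\\
S_2&=\big\langle\big(u(y+e_s+R)-u(y+R+e_m)\big)^+\big\rangle,\\
S_3&=\langle u(y+R+R'+e_m)-u(y+R+R')\rangle,\\
S_4&=\langle u(y+R+R')-u(y+Y)\rangle .
\end{aligned}$$

*Step 3: the four terms.* For $S_2$, put $z=y+e_s+R$. Where the integrand equals $1$, we have $z\in U$ and $z+e_m\notin U_1$, because deleting $s$ from $z+e_m$ leaves $U$. The density of $z$ with respect to $\pi$ is at most $A_gD^h$. On the other hand,

$$G=\sum_z\pi(z)\,w(T(z))\,\mathbb 1\{z\in U,\ z+e_{n-T(z)}\notin U_1\},$$

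and $w\ge a$ on $[0,n/4]$. Hence $S_2\le A_gD^hG$.

For $S_3$, put $z=y+R+R'$. We claim that $(z,m)$ determines $y$, $s$, $R$ and $R'$. It clearly determines $y$, each $R_i+R_i'$, and $T(R)+s$. Suppose two choices of $R$ differ, and let $i$ be the smallest index at which they do. By isolation, their totals in block $i$ differ by more than $3kx_{i+1}$. The later blocks and $s$ can compensate by at most $2kx_{i+1}+x_j\le3kx_{i+1}$, which proves the claim.

By (8) and $x_j=nb^{-h-g}$, the mass of the pair $(z,m)$ is therefore at most

$$A2^g(D/b)^{h-1}\,\frac{\pi(z)}{x_j}\le A_gD^h\,\pi(z)\frac{\theta_m}{n}.$$

Here we used $\theta_m\ge\theta/2$. Since $T(z)\le2Ln$, we get $S_3\le A_gD^hI_0$.

For $S_1$, replace block $i$ of $Y$ by $R_i$, in the order $i=h-1,\dots,0$. For $S_4$, replace $R_i+R_i'$ by block $i$ of $Y$, in the order $i=0,\dots,h-1$. Each replacement first deletes the old components in uniformly random order, and then adds the new ones.

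In both cases, when block $i$ is treated, the blocks of larger sizes have law $\gamma_{i-1}\otimes\cdots\otimes\gamma_0$. The current measure has density at most $A2^gD^{h-i}$ with respect to $\sigma_i$, and $T_i\le2Lx_i$ by (5). There are at most $L$ deletions, and each multiplies the density bound by at most $\Lambda_i$. So the flux is at most $A2^gD^{h-i}\sigma_i(z)\lambda_s$. As $\lambda_s\le b\theta_s/x_i$ in block $i$,

$$S_1+S_4\le A2^g\sum_{i<h}D^{h-i}I_i .$$

*Step 4: summation.* We have proved

$$I_j\le A_gD^j(I_0+G)+A2^g\sum_{i<j-g}D^{j-g-i}I_i .$$

By (6), this also holds for $j\le g$. Multiply by $q^j$ and sum over $j$. Since $qD=1/4$,

$$I\le A_g(I_0+G)+A(2q)^gI .$$

Choose $g$ so that $A(2q)^g\le1/2$. □

**Theorem 1.** *Let $0<\theta<\infty$.*

1. *If $\theta_i\to\theta$, two deletions suffice for all sufficiently large $n$.*
2. *If $\theta_i\to\theta$ and $\theta>1/2$, one deletion suffices for all sufficiently large $n$.*
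3. *If $\theta\le1/2$, there are positive weights $\theta_i\to\theta$ for which one deletion fails for all sufficiently large odd $n$.*

*Proof.* By Lemma 2 and (6), for large $n$ we have $\nu(U)\le\pi(U)+\pi(\partial U)$ for every increasing $U$. Applying this to $U_1$ gives

$$\mu(U_2)\le\nu(U_1)\le\pi(U_1)+\pi(\partial U_1)\le\pi(U).$$

By (2), this proves part 1.

If $\theta>1/2$, then (7) and Lemmas 2 and 3 give

$$\mu(U_1)\le\pi(U)-aI_0-G+A\varepsilon(I_0+G).$$

For small $\varepsilon$ the right side is at most $\pi(U)$. This proves part 2.

For part 3, write $\Phi(y)=\exp\big(\sum_{i\ge1}\lambda_iy^i\big)=\sum_n\Phi_ny^n$. Suppose one deletion suffices. On the event $\{Z_1=0,\ C_1\ge1\}$, the configuration $Z$ must contain $C-e_1$, whose total is $n-1$. Hence

$$e^{-\theta_1}-\mathbb P\{C_1=0\}\le\sum_{T(z)=n-1}\mathbb P\{Z\ge z\}\le\sum_{T(z)=n-1}\prod_i\frac{\lambda_i^{z_i}}{z_i!}=\Phi_{n-1}.$$

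The left side equals $\Psi_n/\Phi_n$, where $\Psi_n$ is the $n$th coefficient of

$$\Psi(y)=\Phi(y)\big(e^{-\theta_1}-e^{-\theta_1y}\big).$$

So a necessary condition is

$$\Psi_n\le\Phi_n\Phi_{n-1}.\tag{9}$$

Let $\varphi(y)=y^{-1}\log\frac1{1-y}$, which is analytic and nonzero off $[1,\infty)$. Define the weights by

$$\Phi(y)=e^{Q(y)}(1-y)^{-\theta}\,\frac{\varphi(-y)}{\varphi(y)},$$

where $Q$ is a real polynomial with $Q(0)=0$. We use singularity analysis (Flajolet and Sedgewick, 2009, Theorems VI.2–VI.5). The coefficients $c_i$ of

$$\frac{y\varphi'(y)}{\varphi(y)}=\frac1{(1-y)\varphi(y)}-1$$

satisfy $c_i\sim1/\log i$. Beyond the degree of $Q$, we have $\theta_i=\theta$ for even $i$ and $\theta_i=\theta-2c_i$ for odd $i$. Thus $\theta_i\to\theta$, and $Q$ can be chosen to make all weights positive.

The singularity at $1$ gives $\Phi_n\asymp n^{\theta-1}/\log n$. Since $\theta\le1/2$, we have $\Psi(y)=O(|1-y|^{1/2})$ near $1$. Near $-1$,

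$$\Psi(y)=-c\log\frac1{1+y}+O(|1+y|^{1/2})$$

with $c>0$. Hence $\Psi_n\sim c/n$ along odd $n$. But $\Phi_n\Phi_{n-1}\asymp n^{2\theta-2}/\log^2n=o(1/n)$, which contradicts (9). □

*Remark.* Parts 1 and 2 also apply to uniformly random multisets of size $n$ with $m_i\sim\theta\rho^{-i}/i$ irreducibles of size $i$, where $0<\rho<1$. In the independent model, an irreducible of size $d$ has geometric multiplicity $\sum_j j\cdot\operatorname{Poisson}(\rho^{jd}/j)$. Regard each batch of $j$ copies as one component. The weights are then $\rho^i\sum_{d\mid i}d\,m_d\to\theta$. Given the sizes, the types of the batches are independent and have the same laws in both models, so the coupling lifts. Here one deletion removes copies of a single irreducible.

**Weights that need not converge.** Now assume only that the weights are not all zero and that, for some integer $B\ge2$,

$$\theta_i\le B\ \text{ for all }i,\qquad \theta_i\le B\,(2j/i)^B\,\theta_j\ \text{ whenever }j\ge B\text{ and }i\le2j.\tag{10}$$

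This doubling condition holds for every logarithmic sequence and for arbitrary weights between two positive constants. It also holds when $\theta_i\asymp i^{-\alpha}$ with $\alpha>0$, as for labelled forests. Constants now depend only on $B$.

Let $n\ge2B$. Starting from $C$, make size-biased deletions until the total is at most $n/2$ or $B+1$ deletions have been made. Call a sequence $s_1,\dots,s_m$ of positive sizes with sum $d\le n$ *admissible* if this rule stops exactly after deleting them. Put $t_i=n-s_1-\cdots-s_i$. By (3), the probability of deleting this sequence and being left with a given $z$ of total $n-d$ is

$$\frac{\pi(z)}{\mathbb P\{T=n\}}\prod_{i=1}^m\frac{\theta_{s_i}}{t_{i-1}}.\tag{11}$$

Every $t_{i-1}$ exceeds $n/2$, and the largest $s_i$ is at least $d/m$. Moreover, either $d\ge n/2$ or $m=B+1$. So (10) gives

$$\frac{n\,d^{m-1}}{\theta_n}\prod_{i=1}^m\frac{\theta_{s_i}}{t_{i-1}}\le(2B)^m(2m)^B\Big(\frac dn\Big)^{m-1-B}\le B':=(2B)^{B+1}(4B+4)^B.\tag{12}$$

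Let $\nu=w(T)\pi$ now denote the law of what remains, and put $\kappa=\theta_n/(n\,\mathbb P\{T=n\})$. There are at most $d^{m-1}$ sequences of length $m$ and sum $d$, so $w\le(B+1)B'\kappa$. Sequences of length one show that $w\ge a\kappa$ on $[0,n/2]$. Since $\mathbb E\,w(T)=1$, (4) yields

$$a\le\kappa\le A,\qquad a\,\mathbb 1_{\{t\le n/2\}}\le w(t)\le A.\tag{13}$$

**The algorithm.** Running these deletions backwards from the dominating process gives a generator.

> **Component spectrum simulation**
>
> Repeat:
>
> 1. Generate $Z$ and set $d=n-T(Z)$. If $d<1$, start again.
> 2. Choose $m$ uniformly from $\{1,\dots,B+1\}$.
> 3. Choose $s_1,\dots,s_{m-1}$ independently and uniformly from $\{1,\dots,d\}$, and set $s_m=d-s_1-\cdots-s_{m-1}$.
> 4. If the sequence is admissible, return $Z+e_{s_1}+\cdots+e_{s_m}$ with probability $\dfrac{n\,d^{m-1}}{B'\theta_n}\displaystyle\prod_{i=1}^m\frac{\theta_{s_i}}{t_{i-1}}$.

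Configurations are stored as lists. Uniform variates, evaluations of $\theta_i$, arithmetic, comparisons, logarithms, exponentials and rounding each take unit time.

**Theorem 2.** *Assume (10). There are constants $K$ and $A$, depending only on $B$, such that $K$ deletions suffice for every $n$ with $\mathbb P\{T=n\}>0$, and the coupling satisfies $\mathbb E\sum_i|C_i-Z_i|\le A$. For $n\ge2B$, the algorithm returns an exact copy of $C$ in expected time at most $A\log n$.*

*Proof.* The case $n<2B$ is trivial, so let $n\ge2B$. Put $T_{>s}=\sum_{i>s}iZ_i$, and let $\delta_s$ be the total variation distance between $T_{>s}$ and $T_{>s}+s$. We first show that

$$\sum_s\lambda_s\delta_s\le A.\tag{14}$$

On each interval $(2^j,2^{j+1}]\subset[B,n]$, the $\lambda_i$ are within a constant factor of one another. Their sum $\Lambda^{(j)}$ is at most $B$. Split off from this interval an independent Poisson number of *flat* components, with mean $a\Lambda^{(j)}$ and with sizes uniform on the interval.

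Let $H$ be the length of the highest interval that contains a flat component, or $0$ if there is none. Conditioning on everything except the size of one such component gives $\delta_s\le\mathbb E\min(1,s/H)$. Therefore

$$\sum_s\lambda_s\delta_s\le B+\sum_s\lambda_s\,\mathbb P\{H<s\}\le A+\sum_j\Lambda^{(j)}\exp\Big(-a\sum_{j'>j}\Lambda^{(j')}\Big)\le A.$$

Next, let $r$ be any function with values in $[0,1]$, and reveal $Z_1,Z_2,\dots$ in order. Given $Z_1,\dots,Z_{s-1}$, let $\bar u(j)$ and $\bar r(j)$ be the conditional means of $u$ and $r(T)$ when $Z_s=j$. Both $\bar u(j)$ and $\delta_sj-\bar r(j)$ are nondecreasing in $j$. Hence

$$\operatorname{Cov}\big(\bar u(Z_s),\bar r(Z_s)\big)\le\delta_s\operatorname{Cov}\big(\bar u(Z_s),Z_s\big)=\delta_s\lambda_s\,\mathbb E\{\bar u(Z_s+1)-\bar u(Z_s)\}.$$

Taking expectations, summing over $s$ and using (14), we obtain

$$\operatorname{Cov}(u,r(T))\le A\,\pi(\partial U).\tag{15}$$

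By (13), a fixed fraction $a_0\in(0,1)$ of $\nu$ is distributed as $Z$ given $T\le n/2$. Replace that fraction by $a_0\pi$, and call the result $\tilde\nu$. Harris's inequality and (15) show that, for some constant $A_0$ and every increasing $U$,

$$\tilde\nu\ge a_0\pi,\qquad \nu(U)\le\tilde\nu(U)\le\pi(U)+A_0\,\pi(\partial U).$$

Let $K'=\lceil A_0/a_0\rceil$ and $p_j=\pi(U_{j-1}\setminus U_j)$. Choose $i\in\{1,\dots,K'\}$ with $p_i$ minimal. Then

$$\begin{aligned}
\tilde\nu(U_{K'})&=\tilde\nu(U_i)-\tilde\nu(U_i\setminus U_{K'})\\
&\le\pi(U)-\sum_{j\le i}p_j+A_0p_i-a_0\sum_{i<j\le K'}p_j\\
&\le\pi(U)+(A_0-a_0K')p_i\le\pi(U).
\end{aligned}$$

Since $\mu(U_{K'+B+1})\le\nu(U_{K'})$, criterion (2) holds with $K=K'+B+1$.

For the expected distance, (14) gives

$$\mathbb E|Z|-\mathbb E|C|\le-\operatorname{Cov}(w(T),|Z|)=\sum_s\lambda_s\,\mathbb E\{w(T)-w(T+s)\}\le A.$$

Hence $\mathbb E\sum_i|C_i-Z_i|\le2K+A$.

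Finally, the acceptance probability in the algorithm is at most $1$ by (12). In one round, a configuration $z$ and an admissible sequence are proposed and accepted with probability equal to (11) divided by $(B+1)B'\kappa$. The output therefore has law $\mu$. The time is bounded below. □

**Analysis of running time.** The expected number of rounds is $(B+1)B'\kappa\le A$. To generate $Z$, take the terms of a Vervaat perpetuity with factors $V^{1/(2B)}$. The points $(n+1)W_1\cdots W_j$ form a Poisson process on $(0,n+1)$ with intensity $2B\,dx/x$. Round down the points that are at least $1$, and keep a value $i$ with probability

$$\frac{\lambda_i}{2B\log(1+1/i)}\le1.$$

This produces $Z$ from $1+2B\log(n+1)$ terms on average. By Wald's identity, the total expected time is at most $A\log n$.

**Integers.** Let $f\ge0$ be multiplicative. Suppose that, for some $B,\theta,\eta>0$,

$$f(p^j)\le(j+1)^B,\qquad\sum_{p\le t}f(p)\log p=\theta t+O\big(t/(\log t)^\eta\big).\tag{16}$$

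Examples are the divisor functions, the indicator of sums of two squares, and the number of ideals of a given norm in a fixed number field.

Choose an integer $N\le x$ with probability proportional to $f(N)$. Let $M=\prod_{p\le x}p^{Z_p}$, where the exponents are independent and $\mathbb P\{Z_p=j\}$ is proportional to $f(p^j)/p^j$.

**Theorem 3.** *Under (16), for all sufficiently large $x$ there is a coupling in which $N$ always divides $M$ times a product of two prime powers.*

*Proof.* A deletion now sets one exponent to zero, and $U_K$ and $\partial U$ are defined accordingly. Let $\pi$ be the law of $M$, and put $n=\log x$ and $T=\log M$. The letter $d$ denotes a prime power.

Delete each $d$ that exactly divides $N$ with probability $(\log d)/n$, and delete nothing with the remaining probability. At an integer $z=x/t\le x$, the result has density

$$w(z)=\frac{\kappa}{t}\Big(\log t+\sum_{d\le t,\ (d,z)=1}f(d)\log d\Big)$$

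with respect to $\pi$, for a constant $\kappa$ that does not depend on $z$.

Always $w\le A\kappa$. If $\log t\ge n^{1/4}$, then $w=\kappa(\theta+O(n^{-a}))$. Indeed, higher prime powers contribute $O(t^{2/3})$ to the sum, and the coprimality condition removes only $n^{O(1)}$. The argument for (4) gives $\mathbb P\{T\le n/2\}\ge a$, so $\kappa\le A$. Thus $w$ is a nonnegative decreasing function of $T$ plus a remainder $r$ with

$$0\le r\le An^{-a}+A\,\mathbb 1_{\{T\in E\}},\qquad E=[n-n^{1/4},n].$$

As in part 1 of Theorem 1, it is enough to show that $\operatorname{Cov}(u,r)\le\pi(\partial U)$.

Reveal the exponents in increasing order of the primes. Let $\bar u_p(j)$ and $\bar r_p(j)$ be the conditional means of $u$ and $r$, given the earlier exponents and $Z_p=j$. The conditional covariance at $p$ is at most $\mathbb E\{(\bar u_p(Z_p)-\bar u_p(0))\,\bar r_p(Z_p)\}$. Summing over $p$ gives

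$$\operatorname{Cov}(u,r)\le\mathbb E\Big\{\mathbb 1_{\partial U}\sum_{p\le x}\sum_{j\ge1}\frac{f(p^j)}{p^j}\,\bar r_p(j)\Big\}.$$

We show that the double sum is uniformly $o(1)$. Its weights $f(p^j)/p^j$ add up to $O(\log n)$.

Let $y=e^{\sqrt n}$, and let $S$ be the contribution to $T$ of the primes above some $y'\ge y$. For any interval $E'$ of length $n^{1/4}$,

$$\sqrt n\;\mathbb P\{S\in E',\,S>0\}\le\mathbb E\{S\,\mathbb 1_{\{S\in E'\}}\}\le\sum_d\frac{f(d)\log d}{d}\,\mathbb P\{S+\log d\in E'\}\le An^{1/4}.$$

When $y'=y$, we also have $\mathbb P\{S=0\}=O(n^{-a})$, because $\sum_{y<p\le x}f(p)/p\sim(\theta/2)\log n$.

It follows that $\bar r_p(j)=O(n^{-a})$ for $p\le y$. For $p>y$,

$$\bar r_p(j)\le O(n^{-a})+A\,\mathbb 1\{T_{<p}+j\log p\in E\},$$

where $T_{<p}$ is the contribution of the primes below $p$. The terms with $p>y$ and $j\ge2$ have total weight $o(1)$. For $j=1$, the indicator confines $\log p$ to an interval of length $n^{1/4}$, since $T_{<p}$ is nondecreasing in $p$. Those primes have total weight $O(n^{-1/4})$. □

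*Remark.* In general the prime powers cannot be replaced by any bounded number of primes. For sums of two squares and $x=2^m$, we have $\mathbb P\{N=2^m\}\asymp\sqrt m\,2^{-m}$, while $\mathbb P\{Z_2\ge m-K\}=2^{K-m}$.

**Comparison with other methods.** The Feller coupling is explicit and works for all $n$ at once, but it is tied to constant weights. The couplings above come from Strassen's theorem, separately for each $n$, and we give no value for the threshold on $n$ in Theorem 1. The algorithm generates $C$ exactly but does not compute these couplings.

The total variation approximations of Arratia et al. (2003), and their arithmetic counterparts (see Gorodetsky, 2026), apply to arbitrary events. They compare the small components with the independent process, up to an additive error. Relation (1) concerns only monotone events, but it covers all components and has no error. Theorem 3 does not imply Arratia's conjecture, which asks for a single prime when $f=1$.

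Several ingredients are borrowed. Size-biased deletion underlies both the Feller coupling and the generator of factored integers of Bach (1988). Splitting off a constant part of a density, as in Lemma 1, is the device behind the multigamma coupler of Murdoch and Green (1998). Completing an independent sample by a forced last step, followed by rejection, is an instance of the probabilistic divide-and-conquer method of Arratia and DeSalvo (2016).
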